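\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tone}{\mathtt{t}_1}
\newcommand{\ttwo}{\mathtt{t}_2}
\newcommand{\tthree}{\mathtt{t}_3}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bal}{\texttt{Balance}}

\title{On Restricted Disjunctive Temporal Problems:\\ Faster Randomized Algorithms for Sparse Networks\\ with Many Disjuncts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Restricted Disjunctive Temporal Problem (RDTP), introduced by Kumar in 2005, asks for a schedule of $n$ time-points subject to
($\tone$) difference constraints,
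($\ttwo$) unions of intervals on one variable, and
($\tthree$) disjunctions of two intervals on two variables.
Let $m\ge n$ bound the number of $\tone$-constraints, and let $D$ be the number of $\ttwo$-disjuncts plus the number of $\tthree$-constraints.
The 2018 algorithm of Comin and Rizzi spends order $n$ time per disjunct when there are no $\tthree$-constraints, and up to order $nD$ in general.

We show that, once distances have been computed, a disjunct costs only about $\sqrt m$.
RDTPs with integer data of absolute value at most $W$ are solved by a Las Vegas algorithm in expected time $(nm+D\sqrt m)\log^{O(1)}(nDW)$.
For real data we obtain the strongly polynomial expected time $(nm+Dm^{2/3})\log^{O(1)}(nD)$.
The main tool is an exact dynamic nearest-site oracle for arbitrary directed graphs without negative cycles. It keeps a Voronoi diagram balanced by means of prices, which it computes from random samples of the vertices.
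\end{abstract}

\section{Introduction}
Planning and scheduling systems often have to decide whether a set of timing requirements can be met. If all of them have the form $Y-X\le w$, this is the Simple Temporal Problem, which is solved by shortest paths~\cite{DMP}. Allowing arbitrary disjunctions of such requirements gives the Disjunctive Temporal Problem, which is NP-complete~\cite{SK}.

Kumar~\cite{Kumar} identified a tractable class between the two, the Restricted Disjunctive Temporal Problem (RDTP). Besides a set $\C_{\tone}$ of difference constraints on the time-points $\T$, it allows a set $\C_{\ttwo}$ of constraints confining a time-point to a union of intervals, and a set $\C_{\tthree}$ of constraints $(l_1\le X\le u_1)\vee(l_2\le Y\le u_2)$. Let $d$ be the total number of intervals in $\C_{\ttwo}$, and put
\[
n=|\T|,\qquad m=\max(n,|\C_{\tone}|),\qquad D=d+|\C_{\tthree}|.
\]
Kumar's algorithms go through connected row-convex constraints. Comin and Rizzi~\cite{CR} used shortest paths and 2-SAT instead, and obtained the deterministic bound
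\[
O\big(n|\C_{\tone}|+|\C_{\ttwo}|(|\C_{\tone}|+n\log n)+nd\,|\C_{\tthree}|+|\C_{\tthree}|^2\big).
\]
For $\ttwo$DTPs, i.e., when $\C_{\tthree}=\emptyset$, the last two terms are replaced by $nd$.

Sartori, Smet and Vanden Berghe~\cite{SSV} later compared the known $\ttwo$DTP algorithms and added two that use less space. A faster method is known in the special case where all time-points range over one finite set of values~\cite{CST}. Recent advances on shortest paths~\cite{AV,HLLZ} speed up the distance computations of~\cite{CR}, but plugging them in leaves its terms in $d$ and $|\C_{\tthree}|$ unchanged. We know of no published algorithm whose cost per disjunct is polynomially below $n$ on all sparse networks, even for $\ttwo$DTPs. The obstacle is that moving one time-point to its next interval may move all the others.

\medskip\noindent\textit{Contributions.} We prove the following. The randomized algorithms are Las Vegas: their answers are always correct.

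\begin{theorem}\label{thm:main}
An RDTP can be decided, and a feasible schedule found if there is one,
\begin{enumerate}
\item[(a)] in expected time $(nm+D\sqrt m)\log^{O(1)}(nDW)$, if all data are integers in $[-W,W]$;
\item[(b)] in expected time $(nm+Dm^{2/3})\log^{O(1)}(nD)$, for real data;
\item[(c)] deterministically in time $O(nm+n^2\log n+Dn+D\log D)$, for real data.
\end{enumerate}
In (b) and (c), reals are only added, subtracted and compared, at unit cost.
\end{theorem}

Part (c) is a simple baseline, which makes a $\tthree$-constraint about as cheap as a $\ttwo$-disjunct is in~\cite{CR}. Parts (a) and (b) are the main results. Up to logarithmic factors, (a) is polynomially faster than (c) whenever $m\le n^{2-\Omega(1)}$ and $D\ge m^{1+\Omega(1)}$. For (b) the first condition becomes $m\le n^{3/2-\Omega(1)}$. Neither improves on (c) if $m=\Theta(n^2)$ or $D=O(m)$, and their logarithmic factors are large. Table~\ref{tab} gives an example.

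\begin{table}[h]\centering
\begin{tabular}{|l|l|l|c|c|}\hline
\textit{Problem}&\textit{Data}&\textit{Algorithm}&\textit{Time}&\textit{Reference}\\\hline
$\ttwo$DTP&real&deterministic&$n^3$&\cite{CR}\\
RDTP&real&deterministic&$n^5$&\cite{CR}\\\hline
RDTP&real&deterministic&$n^3$&Sect.~\ref{sec:rdtp}\\
RDTP&real&Las Vegas&$n^{8/3}$&Sect.~\ref{sec:real}\\
RDTP&integer&Las Vegas&$n^{5/2}$&Sects.~\ref{sec:oracle}, \ref{sec:rdtp}\\\hline
\end{tabular}
\caption{Bounds for $m,|\C_{\ttwo}|=O(n)$ and $D=O(n^2)$, omitting powers of $\log n$ and, in the last row, of $\log W$.}\label{tab}
\end{table}

The proof reduces an RDTP to $O(D)$ operations of a dynamic nearest-site oracle on its distance graph. Eppstein, Goodrich and Mamano~\cite{EGM} built such oracles from separators, with about $\sqrt n$ time per operation on planar graphs, and raised the question of graphs without small separators. For integer weights, we reach about $\sqrt m$ expected amortized time on every graph without negative cycles. Our preprocessing is more expensive than theirs, since it computes all distances.

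Several ingredients come from earlier work. Pairwise conflicts between intervals are due to Kumar~\cite{Kumar}, and the use of 2-SAT to Comin and Rizzi~\cite{CR}. Searching an implicit graph through a data structure goes back at least to~\cite{IA}. We also use the balancing of Voronoi cells by weights~\cite{AHA}, auctions with $\eps$-scaling~\cite{Ber,DGS}, prices learned from perturbed samples~\cite{DH,HMRRV}, local repair of shortest paths~\cite{RR}, and rebuilding along a binary counter~\cite{BS}. What we add is a way to restore balance after $h$ updates by changing only about $h$ prices, together with the resulting oracle.

\section{Background}
Throughout, $n\ge2$ and $D,W\ge1$. A \emph{Simple Temporal Network} (STN) is a pair $(\T,\C_{\tone})$, where $\C_{\tone}$ consists of constraints $Y-X\le w$. Its \emph{distance graph} has an arc from $X$ to $Y$ of weight $w$ for each of them. We write $\delta(X,Y)$ for the distance from $X$ to $Y$, possibly $+\infty$. A network is \emph{consistent} if it has a \emph{feasible schedule}, i.e., a map $\T\to\mathbb R$ satisfying all its constraints.

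\begin{theorem}[\cite{CLRS,DMP}]\label{thm:stn}
An STN is consistent iff its distance graph has no negative cycle. The Bellman--Ford algorithm decides this, and finds a feasible schedule if there is one, in $O(nm)$ time. All distances of a consistent STN can be computed in $O(nm+n^2\log n)$ time.
\end{theorem}

\subsection{Restricted Disjunctive Temporal Problems}
\begin{definition}[\cite{Kumar}]
An \emph{RDTP} asks whether a network $(\T,\C_{\tone}\cup\C_{\ttwo}\cup\C_{\tthree})$ is consistent, where the constraints have the forms
\[
(\tone)\ \ Y-X\le w,\qquad
(\ttwo)\ \ \bigvee_{i=1}^{a}(l_i\le X\le u_i),\qquad
(\tthree)\ \ (l_1\le X\le u_1)\vee(l_2\le Y\le u_2).
\]
\end{definition}
After sorting and merging, in $O(D\log D)$ total time, the intervals of each $\ttwo$-constraint are nonempty, disjoint and in increasing order.

\subsection{Nearest-Site Oracles}
\begin{definition}
Let $G$ be a weighted digraph without negative cycles, with a set $V$ of $n$ vertices and at most $m$ arcs, where $m\ge n$. Each vertex $y$, also called a \emph{site}, has a \emph{key} $\theta(y)$. Weights lie in $[-W,W]$, and keys in $[-W,W]\cup\{+\infty\}$. A \emph{nearest-site oracle} supports \emph{updates}, which change one key, and \emph{queries}, which take a vertex $x$ and return a site attaining
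\[
\varphi_\theta(x)=\min_{y\in V}\big(\delta(x,y)+\theta(y)\big).
\]
\end{definition}
A bound $q\ge1$ on the number of operations is known in advance. Operations may depend on earlier answers. The next two lemmas are routine and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:normal}
For integer data we may assume the following, at the cost of $O(nm)$ preprocessing, $n$ extra arcs and $O(1)$ work per operation. The graph is strongly connected, has no loops or parallel arcs, and has positive weights. All distances and keys are integers in $[0,U]$, where $U=(nW)^{O(1)}$. A query asks only for the value $\varphi_\theta(x)$.
\end{lemma}

\begin{lemma}[Chernoff bounds]\label{lem:tail}
Let $\xi$ be binomial with mean $\mu$, let $0<\gamma\le1$ and $\tau>0$. Each of the following inequalities fails with probability at most $e^{-\tau}$:
\[
\xi\le(1+\gamma)\mu+\tau/\gamma,\qquad\qquad \mu\le(1+\gamma)(\xi+\tau/\gamma).
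\]
\end{lemma}

\section{Faster Nearest-Site Oracle for Integer Weights}\label{sec:oracle}
Storing $\varphi_\theta$ makes queries easy, but one update may change it at every vertex. We therefore store $\varphi_p$ for a vector of prices $p\ge\theta$. Only about $\sqrt m$ sites will have a price different from their key, and a query can inspect those directly. The prices are chosen so that raising a few of them changes $\varphi_p$ on only a small part of the graph.

We assume the form given by Lemma~\ref{lem:normal}. In this section $m$ is the exact number of arcs, so $n\le m\le n^2$. Let $N$ be the least power of two with $N\ge\max(32,n,q,U)$, and put
\[
\lambda=\log_2N,\qquad\gamma=1/\lambda,\qquad\Lambda=N^{20}.
\]
Let $k=2^\ell$ be the largest power of two not exceeding $\sqrt m$. Then $k\le n$ and $\ell\le\lambda$. The notation $\Ot$ hides powers of $\lambda$. All procedures break ties by index.

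\subsection{Balanced Prices}
Prices alone cannot separate vertices that reach all relevant sites through a common cut vertex. To split such ties we work at a finer scale and add noise.

\begin{definition}
An \emph{agent} is a pair $b=(v,\eta)$ with $v\in V$ and $\eta:V\to\{0,\dots,N^{10}-1\}$. Its \emph{cost} for a site $y$ is
\[
c(b,y)=\Lambda\,\delta(v,y)+\eta(y)\in[0,N^{22}].
\]
In a \emph{random agent}, $v$ has probability $\deg(v)/2m$, counting arcs in both directions, and the values $\eta(y)$ are independent and uniform.

A \emph{price vector} is a map $P:V\to\mathbb Z_{\ge0}$. A site is \emph{cheapest} for $b$ if it minimizes $c(b,y)+P(y)$. Let $\Gamma_P(b)$ be the set of sites that come within $1$ of this minimum, and let $\pi_P(S)=k\cdot\Pr[\Gamma_P(b)\subseteq S]$ for a random agent $b$. We call $P$ \emph{$(C,h)$-balanced} if
\[
\pi_P(S)\le C\,(|S|+h)\qquad\text{for all }S\subseteq V.
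\]
\end{definition}

Balance degrades slowly when prices are raised.

\begin{lemma}\label{lem:raise}
If $P$ is $(C,h)$-balanced and $P'\ge P$ differs from $P$ only on a set $\Delta$, then $P'$ is $(C,h+|\Delta|)$-balanced.
\end{lemma}
\begin{proof}
The minimum for $b$ does not decrease, so $\Gamma_P(b)\setminus\Delta\subseteq\Gamma_{P'}(b)$. Hence $\pi_{P'}(S)\le\pi_P(S\cup\Delta)$.
\end{proof}

To return to the original scale, fix a \emph{shift} $s\in\{0,\dots,\Lambda-1\}$. The \emph{rounding} of $P$ is
\[
p(y)=\lfloor(P(y)+s)/\Lambda\rfloor.
\]
The shift is \emph{good} for $P$ if $(P(y)+s)\bmod\Lambda\ge N^{10}$ for every $y$. For fixed $P$, a uniform shift is good with probability at least $1-N^{-9}$.

An arc $(v,v')$ of weight $w$ \emph{supports} $v$ if $\varphi_p(v)=w+\varphi_p(v')$. The vertex $v$ \emph{supports itself} if $\varphi_p(v)=p(v)$. The \emph{diagram} of $P$ stores, for each $v$, the value $\varphi_p(v)$ and the number of supports of $v$. Dijkstra's algorithm on the reverse graph builds it in $\Ot(m)$ time.

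\begin{lemma}\label{lem:repair}
Given the list of the $a$ sites where $P'\ge P$ differs from $P$, the diagram of $P$ can be turned into that of $P'$ in $\Ot(m)$ time. If $P$ is $(C,h)$-balanced and $s$ is good for $P$, the same procedure takes $\Ot(1+a+C(a+h)m/k)$ time.
\end{lemma}
\begin{proof}
Let $p,p'$ be the roundings and $S=\{y:p'(y)>p(y)\}$, so $|S|\le a$. Let $A$ be the set of vertices all of whose nearest sites under $p$ lie in $S$. These are exactly the vertices with $\varphi_{p'}>\varphi_p$.

The nearest sites of $v$ are the self-supporting vertices reachable from $v$ along supporting arcs. These arcs form an acyclic graph, since weights are positive. So we can find $A$ as follows. Cancel the self-supports in $S$. Whenever a vertex has no support left, put it into $A$ and cancel the supporting arcs that enter it.

The counters outside $A$ are now correct for $p'$. Give each $v\in A$ the least of $p'(v)$ and the values $w+\varphi_p(v')$ over its arcs $(v,v')$ leaving $A$. Run Dijkstra's algorithm backwards inside $A$ from these labels, and recount the supports in $A$. The total time is $\Ot(1+a+\sum_{v\in A}\deg(v))$.

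It remains to bound this sum. Let $b=(v,\eta)$ and $y\in\Gamma_P(b)$. Then, for every site $y'$,
\[
\Lambda\delta(v,y)+P(y)+s-N^{10}\le\Lambda\delta(v,y')+P(y')+s.
\]
Divide by $\Lambda$ and round down. Since $s$ is good, we get $\delta(v,y)+p(y)\le\delta(v,y')+p(y')$. Thus $\Gamma_P(v,\eta)\subseteq S$ for all $v\in A$ and all $\eta$, and so
\[
\frac{k}{2m}\sum_{v\in A}\deg(v)\le\pi_P(S)\le C(a+h).\qedhere
\]
\end{proof}

\subsection{A Local Auction}
Let $H$ be a list of $k$ agents. Each agent $b$ keeps all sites in a heap ordered by $c(b,y)+P(y)$. A cheapest site is then read in constant time, and a price is changed in all heaps in $\Ot(k)$ time.

An \emph{assignment} maps some of the agents to sites; it is \emph{complete} if it maps all of them. The \emph{load} of a site is the number of agents assigned to it. An assignment $\sigma$ is \emph{$\eps$-tight} for $P$ if every assigned agent $b$ satisfies
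\[
c(b,\sigma(b))+P(\sigma(b))\le\min_y\big(c(b,y)+P(y)\big)+\eps.
\]
The next lemma completes an assignment using a little spare capacity. The number of prices it changes is controlled by the number of unassigned agents.

\begin{lemma}\label{lem:auction}
Let $g,K$ be integers with $25\lambda+1\le g\le K\le10^7\lambda^4$. Suppose the heaps store $P$, with $\max P\le N^{24}$, and we are given a $0$-tight assignment $\sigma$ with loads at most $K$ that leaves $E$ agents unassigned. In $\Ot((E+1)k)$ time we can deterministically compute $P'\ge P$ such that:
\begin{enumerate}
\item[(i)] some complete assignment with loads at most $K+2g$ is $1$-tight for $P'$;
\item[(ii)] $P'$ differs from $P$ on at most $(E/g)(2+K/g)$ sites;
\item[(iii)] $\max P'\le\max P+N^{23}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A reference solution.} This is used only in the analysis. Let $\sigma^*$ be a complete assignment of minimum total cost, with costs $c(b,y)+P(y)$ and loads at most $K+g$. Linear programming duality gives $P^*\ge P$ for which $\sigma^*$ is $0$-tight, and such that every site of $Z=\{y:P^*(y)>P(y)\}$ has load $K+g$.

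An agent that $\sigma$ assigns outside $Z$ strictly prefers that site, under $P^*$, to every site of $Z$. Hence $(K+g)|Z|\le E+K|Z|$, i.e.,
\begin{equation}\label{eq:Z}
|Z|\le E/g.
\end{equation}
Since $k\le n$, some site lies outside $Z$. Comparing it with the choice of an agent that $\sigma^*$ assigns to a given site of $Z$ shows that
\begin{equation}\label{eq:max}
\max P^*\le\max P+N^{22}.
\end{equation}

\emph{The algorithm.} Put $J=25\lambda+1$ and $r=3(K+2g)\lambda\le N^{22}$. We perform runs $j=1,\dots,J$, with step $\eps_j=2^{J-j}$ and capacity $K_j=K+g+j\le K+2g$. Run $j$ starts from prices $Q^0_j$ and ends with prices $Q_j$, where
\[
Q^0_1=P,\qquad Q^0_{j+1}=\max(P,\ Q_j-r\eps_j).
\]
Its initial assignment is $\sigma$ restricted to the sites with $Q^0_j(y)=P(y)$, which is $0$-tight for $Q^0_j$. Each site keeps its agents in a queue, and has a counter that starts at its load. While some agent is unassigned, we do the following.
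\begin{enumerate}
\item Append the agent to the queue of its cheapest site $y$, and increment the counter of $y$.
\item If the queue now has more than $K_j$ agents, evict the oldest.
\item If the counter is a multiple of $K_j$, raise the price of $y$ by $\eps_j$.
\end{enumerate}
The output is $P'=Q_J$.

The price of a site rises at most once during any one stay of an agent there. So the assignment is always $\eps_j$-tight. Within a run, loads never decrease, and a site whose price has risen has load $K_j$.

\emph{Claim.} Let $R\ge Q^0_j$, and let $\rho$ be a complete assignment that is $2\eps_j$-tight for $R$ and has loads at most $K_j-1$. Then the current prices $Q$ satisfy $Q\le R+r\eps_j$ throughout run $j$.

To prove this, let $Y_i=\{y:Q(y)-R(y)>3i\eps_j\}$ for $i\ge0$. Every site of $Y_0$ has risen in this run, so it has load $K_j$. Suppose $b$ is currently assigned to $y\in Y_{i+1}$, and let $y'=\rho(b)$. Then
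\[
c(b,y)+Q(y)\le c(b,y')+Q(y')+\eps_j,\qquad c(b,y')+R(y')\le c(b,y)+R(y)+2\eps_j.
\]
Adding these inequalities gives $y'\in Y_i$. Counting agents, $K_j|Y_{i+1}|\le(K_j-1)|Y_i|$. Hence $|Y_{K_j\lambda}|\le ne^{-\lambda}<1$, which proves the claim.

\emph{Correctness.} We have $Q^0_1\le P^*$. If $Q^0_j\le P^*$, the claim applied to $(P^*,\sigma^*)$ shows that run $j$ terminates with $Q_j\le P^*+r\eps_j$. Then $Q^0_{j+1}\le P^*$ as well. So every $Q^0_j$ agrees with $P$ outside $Z$.

By~\eqref{eq:Z}, each run starts with at most $E'=E+KE/g$ unassigned agents. A site whose price rises in the run has gained at least $g$ in load, so at most $E'/g$ sites rise. Thus $Q_j$ differs from $P$ on at most $E/g+E'/g$ sites, which gives (ii). Since $\eps_J=1$, the last run gives (i), and $Q_J\le P^*+r$ together with~\eqref{eq:max} gives (iii).

\emph{Time.} Since $\eps_1=N^{25}\ge\max P^*$, we have $Q_1\le Q^0_1+(r+1)\eps_1$. For $j>1$, apply the claim to the final prices and assignment of run $j-1$. It gives
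\[
Q_j\le Q_{j-1}+r\eps_j\le Q^0_j+3r\eps_j.
\]
So in each run a site rises at most $3r$ times and receives at most $(3r+1)K_j$ agents. Evictions occur only at sites that have risen, and at most $E'$ iterations have no eviction. A run therefore has $\Ot(E)$ iterations and price changes. Setting up the next run takes $\Ot(k)$ time plus $\Ot(E)$ price changes. There are $O(\lambda)$ runs.
\end{proof}

\subsection{Restoring Balance}
Let $2000\lambda^4\le C\le2000e^7\lambda^4$ and $\max P\le N^{24}$, with $P$ stored in the heaps of $H$. The procedure $\Bal(P,C,H)$ sets
\[
K=\lceil(1+2\gamma)C\rceil,\qquad g=\lceil\gamma C\rceil.
\]
It assigns each agent to its cheapest site and unassigns those in excess of $K$ at each site. It then returns the vector $P'$ of Lemma~\ref{lem:auction}. This always takes $\Ot(k^2)$ time. We now show that if $P$ is balanced and $H$ is random, balancing the sample improves the balance of the whole distribution.

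\begin{lemma}\label{lem:balance}
Let $P$ as above be a fixed $(C,h)$-balanced vector, where $h\ge1$ is an integer. Let $H$ consist of $k$ independent random agents. With probability at least $1-N^{-6}$, the call $\Bal(P,C,H)$ takes $\Ot(hk)$ time, changes at most $z=8\lambda^2h$ prices, and returns a $\big((1+7\gamma)C,\,h/4\big)$-balanced vector.
\end{lemma}
\begin{proof}
\emph{Few agents are unassigned.} The total costs of two given sites differ by at most $1$ with probability at most $3N^{-10}$. So, except with probability $2N^{-7}$, the set $\Gamma_P(b)$ is a singleton for every $b\in H$.

Let $\xi_y$ count the agents with $\Gamma_P(b)=\{y\}$. Apply Lemma~\ref{lem:tail} with $\tau=10\lambda$. Except with probability $N^{-9}$, all sites satisfy
\[
\xi_y\le(1+\gamma)\pi_P(\{y\})+10\lambda^2\le(1+\gamma)\pi_P(\{y\})+\gamma C.
\]
Take $S=\{y:\xi_y>K\}$. Since $\sum_{y\in S}\pi_P(\{y\})\le\pi_P(S)$, the number of unassigned agents is
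\[
E=\sum_{y\in S}(\xi_y-K)\le(1+\gamma)C(|S|+h)+\gamma C|S|-K|S|\le2Ch.
\]
Thus $E/g\le2\lambda h$, and also $K/g\le2\lambda$. Lemma~\ref{lem:auction} gives the time bound and at most $2\lambda h(2+2\lambda)\le z$ changed prices.

\emph{The output is balanced.} Let $\mathcal F$ be the family of price vectors with entries at most $N^{25}$ that differ from $P$ on at most $z$ sites. It does not depend on $H$, and
\begin{equation}\label{eq:count}
|\mathcal F|\le N^{27z}.
\end{equation}
For $Q\in\mathcal F$ and nonempty $S\subseteq V$, let $\xi(Q,S)$ count the agents of $H$ with $\Gamma_Q(b)\subseteq S$. Apply Lemma~\ref{lem:tail} with $\tau=\lambda(27z+10|S|)$. The failure probabilities sum to at most $\sum_{a\ge1}n^aN^{-10a}\le2N^{-9}$. Otherwise, all these pairs satisfy
\[
\pi_Q(S)\le(1+\gamma)\big(\xi(Q,S)+10\lambda^2|S|+27\lambda^2z\big).
\]
The output $P'$ lies in $\mathcal F$. The assignment of Lemma~\ref{lem:auction}(i) sends each $b$ into $\Gamma_{P'}(b)$, so $\xi(P',S)\le(K+2g)|S|$. Now $K+2g+10\lambda^2\le(1+5\gamma)C$ and $\gamma\le1/5$. Therefore
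\[
\pi_{P'}(S)\le(1+7\gamma)C|S|+432\lambda^4h\le(1+7\gamma)C\,(|S|+h/4).
\]
The three failure probabilities add up to less than $N^{-6}$.
\end{proof}

\subsection{The Oracle}
Lemma~\ref{lem:balance} needs a sample that is independent of the input prices. We arrange this with levels $j=\ell,\dots,0$, each having its own sample and reading prices only from the level above.

During preprocessing we compute all distances and choose a uniform shift $s$. We draw independent samples $H_0,\dots,H_\ell$ of $k$ random agents each, and build their heaps. Put $C_j=2000\lambda^4(1+7\gamma)^{\ell+1-j}$.

\emph{Updates.} After update number $t$, and initially with $t=0$, let $i$ be the largest index at most $\ell$ such that $2^i$ divides $t$. For $j=i,i-1,\dots,0$, recompute
\[
\bar P_j=\begin{cases}\Lambda\theta&\text{if }j=\ell,\\ \max(P_{j+1},\Lambda\theta)&\text{if }j<\ell,\end{cases}
\qquad\qquad P_j=\Bal(\bar P_j,C_{j+1},H_j).
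\]
We call this a \emph{rebuild of index $i$}. The calls are legal: $C_{j+1}\le2000e^7\lambda^4$, and by Lemma~\ref{lem:auction}(iii) all these vectors have entries at most $N^{21}+(\lambda+1)N^{23}\le N^{24}$. After each rebuild, $P_\ell\le\dots\le P_0$ and $P_0\ge\Lambda\theta$.

We maintain the diagram of $P_0$. It is obtained from that of $P_\ell$ by applying Lemma~\ref{lem:repair} level by level, and we log the changes made at each level. A rebuild of index $i<\ell$ undoes the logs back to the diagram of $P_{i+1}$ and then applies the lemma to the new vectors. A rebuild of index $\ell$ starts by computing the diagram of $P_\ell$ from scratch.

For $j<\ell$, let $L_j$ list the sites where $P_j\ne P_{j+1}$. Let $L_\ell$ list the sites changed by the last call at level $\ell$, together with those updated since. Put $L=\bigcup_jL_j$.

\emph{Queries.} With $p$ the rounding of $P_0$, a query at $x$ returns
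\[
\min\Big(\varphi_p(x),\ \min_{y\in L}\big(\delta(x,y)+\theta(y)\big)\Big).
\]

\begin{theorem}\label{thm:ocorrect}
Whatever the random choices, every query returns $\varphi_\theta(x)$.
\end{theorem}
\begin{proof}
We have $P_0\ge\Lambda\theta$, with equality outside $L$. Hence $p\ge\theta$, with equality outside $L$. Both terms of the answer are thus at least $\varphi_\theta(x)$. If a nearest site under $\theta$ lies in $L$, the second term equals $\varphi_\theta(x)$. Otherwise the first one does.
\end{proof}

\begin{theorem}\label{thm:otime}
For integer weights and keys, the oracle performs its preprocessing and $q$ operations in expected time $(nm+q\sqrt m)\log^{O(1)}(nqW)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ocorrect} the answers do not depend on the random choices, so we may regard the sequence of operations as fixed. The input of each call at level $j$ is then a function of $H_{j+1},\dots,H_\ell$ alone, and no price vector depends on $s$. There are at most $(q+1)(\ell+1)\le N^2$ calls. By a union bound, both of the following hold with probability at least $1-N^{-3}$:
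\begin{itemize}
\item every call at a level $j$ whose input is $(C_{j+1},2^{j+2})$-balanced satisfies the conclusion of Lemma~\ref{lem:balance};
\item the shift is good for the output of every call.
\end{itemize}
Assume they hold. We claim that every $\bar P_j$ is $(C_{j+1},2^{j+2})$-balanced, and hence that every $P_j$ is $(C_j,2^j)$-balanced. For $j=\ell$ this follows from $\pi_{\bar P_\ell}\le k=2^\ell$. For $j<\ell$, the vector $P_{j+1}$ was computed fewer than $2^{j+1}$ updates ago, and was at least $\Lambda\theta$ at that time. So $\bar P_j$ raises fewer than $2^{j+1}$ of its entries. The claim follows by downward induction and Lemma~\ref{lem:raise}.

In particular $|L_j|=\Ot(2^j)$ for all $j$, and a query takes $\Ot(k)$ time.

Consider a rebuild of index $i$. Let $F$ consist of the sites in the old and new lists $L_0,\dots,L_i$ and those of the last $2^{i+1}$ updates. Then $|F|=\Ot(2^i)$. Outside $F$, the old $P_j$ and the new $\bar P_j$ agree for all $j\le i$: both equal $P_{i+1}$, or $\Lambda\theta$ if $i=\ell$. So bringing the arrays and heaps of these levels up to date costs $\Ot(2^ik)$. The calls to $\Bal$ also cost $\Ot(2^ik)$.

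By Lemma~\ref{lem:repair}, repairing the diagram costs $\Ot(2^im/k)$. For $i=\ell$ this bound also covers the computation from scratch. Undoing a log is charged to its creation. After the initial rebuild, index $i$ occurs at most $q/2^i$ times. The amortized update time is therefore $\Ot(k+m/k)=\Ot(\sqrt m)$.

Even if the two events fail, each rebuild or query takes $\Ot(m+nk)=\Ot(N^2)$ time. This adds $\Ot(1)$ per operation to the expectation. Finally, preprocessing takes $\Ot(nm)$ time.
\end{proof}

\section{Faster Algorithm for RDTPs}\label{sec:rdtp}
Like Comin and Rizzi, we reduce to 2-SAT. Our formula treats $\ttwo$- and $\tthree$-constraints alike, and most of its clauses are never written down. We first check the STN $(\T,\C_{\tone})$ and stop if it is inconsistent. Otherwise we compute all distances in its distance graph $G$.

A \emph{bound} is a condition $X\le u$ or $X\ge l$. By distributivity, a $\tthree$-constraint is a conjunction of four disjunctions of two bounds. A $\ttwo$-constraint with $a$ intervals is equivalent to
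\[
(X\ge l_1)\wedge(X\le u_a)\wedge\bigwedge_{i<a}\big((X\le u_i)\vee(X\ge l_{i+1})\big).
\]
So $\C_{\ttwo}\cup\C_{\tthree}$ is equivalent to a set $\mathcal B$ of $O(D)$ disjunctions $\alpha\vee\beta$ of bounds, where $\alpha=\beta$ is allowed.

\begin{definition}
The bounds $X\le u$ and $Y\ge l$ \emph{conflict} if $u+\delta(X,Y)<l$. The formula $\Phi$ has a variable $x_\alpha$ for each bound $\alpha$ occurring in $\mathcal B$. Its clauses are $x_\alpha\vee x_\beta$ for each $\alpha\vee\beta\in\mathcal B$, and $\neg x_\alpha\vee\neg x_\beta$ for each conflicting pair.
\end{definition}

\begin{proposition}[cf.~\cite{Kumar}]\label{prop:pair}
A finite set of bounds can be satisfied together with the consistent STN $(\T,\C_{\tone})$ iff no two of them conflict.
\end{proposition}
\begin{proof}
Add an origin $o$ to $G$. Represent $X\le u$ by an arc $(o,X)$ of weight $u$, and $Y\ge l$ by an arc $(Y,o)$ of weight $-l$. A simple negative cycle must pass through $o$, and so uses one arc of each kind. The least weight of a simple cycle through two given such arcs is $u+\delta(X,Y)-l$. Now apply Theorem~\ref{thm:stn}, translating the schedule so that $o$ is at time $0$.
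\end{proof}

\begin{theorem}\label{thm:correct}
The RDTP is consistent iff $\Phi$ is satisfiable. A satisfying assignment yields a feasible schedule in $O(nm+D)$ time.
\end{theorem}
\begin{proof}
Given a feasible schedule, make $x_\alpha$ true exactly when $\alpha$ holds. This satisfies $\Phi$ by Proposition~\ref{prop:pair}.

Conversely, the true variables of a satisfying assignment give a conflict-free set of bounds that meets every disjunction of $\mathcal B$. By Proposition~\ref{prop:pair}, some schedule satisfies these bounds and $\C_{\tone}$, and it is feasible. To find it, keep the strongest chosen upper and lower bound of each time-point and run Bellman--Ford.
\end{proof}

\begin{theorem}\label{thm:reduction}
The formula $\Phi$ can be solved with $O(D\log D)$ work and $O(D)$ operations on four nearest-site oracles, each built on $G$ or on its reverse.
\end{theorem}
\begin{proof}
By~\cite{APT}, it suffices to find the strongly connected components of the implication graph of $\Phi$ in topological order. Two depth-first searches do this, one on that graph and one on its reverse~\cite{Sharir}. The graph has $O(D)$ vertices. Its $O(D)$ arcs of the form $\neg x_\alpha\to x_\beta$ are stored explicitly. Its other arcs are $x_\alpha\to\neg x_\beta$, for conflicting $\alpha$ and $\beta$.

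In the first search, call $\beta$ \emph{open} while $\neg x_\beta$ is undiscovered. At $x_\alpha$, the search only has to find an open bound conflicting with $\alpha$, or learn that there is none. We keep two oracles, with $\min\emptyset=+\infty$:
\begin{itemize}
\item One is on $G$, with keys $\theta(Y)=\min\{-l:(Y\ge l)\text{ is open}\}$. The bound $X\le u$ conflicts with an open bound iff $\min_Y(\delta(X,Y)+\theta(Y))<-u$.
\item The other is on the reverse of $G$, with keys $\theta'(X)=\min\{u:(X\le u)\text{ is open}\}$. The bound $Y\ge l$ conflicts with an open bound iff $\min_X(\delta(X,Y)+\theta'(X))<l$.
\end{itemize}
If there is a conflict, the bound defining the key of the returned site is a witness.

Each query either discovers a vertex or finishes one, and each discovery causes at most one update. With the bounds of each time-point sorted, the new keys are found by advancing pointers, in $O(D)$ total time. The second search is the same with $x_\beta$ and $\neg x_\beta$ exchanged, and uses two fresh oracles.
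\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Combine Theorems~\ref{thm:stn}, \ref{thm:correct} and~\ref{thm:reduction}. For (a), use Theorem~\ref{thm:otime} with $q=O(D)$. For (c), answer each query by scanning all $n$ sites.
\end{proof}

\section{Strongly Polynomial Time Algorithm for Real Weights}\label{sec:real}
Section~\ref{sec:oracle} used integrality to round prices, to scale the auction, and to count price vectors in~\eqref{eq:count}. For real data we make the rounding symbolic, replace the auction by the Hungarian method, and count price vectors by their combinatorial descriptions.

We use the real version of Lemma~\ref{lem:normal} from Appendix~\ref{app}. Its weights and keys lie in an ordered group $\mathbb G$ of triples. Let $N$ be the least power of two with $N\ge\max(32,n,q)$, and let $k=2^\ell$ be the largest power of two not exceeding $m^{1/3}$.

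Costs and prices are now formal expressions $\Lambda a+e$ with $a\in\mathbb G$ and $e\in\mathbb Z$, compared first by $a$ and then by $e$. The rounding of $\Lambda a+e$ is $a$. There is no shift and no restriction on the size of prices. Lemmas~\ref{lem:raise} and~\ref{lem:repair} remain valid: by the lexicographic order, every site of $\Gamma_P(v,\eta)$ is nearest to $v$ under the rounding of $P$. The following replaces Lemma~\ref{lem:auction}.

\begin{lemma}\label{lem:hungarian}
Let $K,g\ge1$ be integers. Suppose the heaps store $P$, and we are given a $0$-tight assignment with loads at most $K$ that leaves $E$ agents unassigned. In $\Ot((E+1)^2k)$ time we can deterministically compute $P'\ge P$ and a complete assignment that is $0$-tight for $P'$ and has loads at most $K+g$. Moreover, $P'$ arises from $P$ by at most $E/g$ successive substitutions
\begin{equation}\label{eq:sub}
P'(y)\leftarrow P'(y')+\Lambda\big(\delta(v,y')-\delta(v,y)\big)+e,\qquad v,y,y'\in V,\quad e\in\mathbb Z,\ |e|<N^{10}.
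\end{equation}
\end{lemma}
\begin{proof}
Call a site \emph{full} if its load is $K+g$. Since $k\le n$, not all sites are full. We insert the unassigned agents one at a time.

To insert $b_0$, grow a set $S$ of full sites, initially empty. Consider $b_0$ and the agents assigned to $S$. Raise all prices in $S$ by the least common amount, possibly zero, that makes a site $y\notin S$ cheapest for one of these agents. Record this agent as the parent of $y$. If $y$ is full, add it to $S$ and repeat. Otherwise move the parent of $y$ to $y$, refill the site it left with that site's parent, and continue until $b_0$ has been placed.

The raises keep the assignment $0$-tight and keep each site of $S$ cheapest for its parent, so the new assignment is $0$-tight. An insertion increases one load by one and leaves the others unchanged. Hence the set $Z$ of sites that ever become full has $|Z|\le E/g$, and only their prices change. An insertion has at most $|Z|+1$ steps. If the sites of $S$ are kept out of the heaps during the insertion, each step takes $\Ot(k)$ time.

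Let $Q$ and $\sigma$ be the final prices and assignment. Define $P'$ as the least vector that is at least $P$, equals $P$ outside $Z$, and satisfies
\[
P'(y)\ge P'(\sigma(b))+c(b,\sigma(b))-c(b,y)\qquad\text{for all }y\in Z,\ b\in H.
\]
This is a system of difference constraints in $|Z|$ unknowns, and $Q$ solves it. Bellman--Ford finds its least solution in $O((|Z|+1)^2k)$ time. Since $P'\le Q$, with equality outside $Z$, the same inequalities hold for $y\notin Z$. So $\sigma$ is $0$-tight for $P'$.

In the shortest-path tree of the system, each unknown either equals its entry of $P$ or is determined by one displayed inequality holding with equality. Reading the tree from the root gives the substitutions~\eqref{eq:sub}.
\end{proof}

\begin{theorem}\label{thm:real}
For real weights and keys, there is a Las Vegas nearest-site oracle that performs its preprocessing and $q$ operations in expected time $(nm+qm^{2/3})\log^{O(1)}(nq)$.
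\end{theorem}
\begin{proof}
Let $\Bal$ call Lemma~\ref{lem:hungarian}. The first half of the proof of Lemma~\ref{lem:balance} is unchanged, and gives $E\le2Ch$ and $E/g\le z$.

In the second half, let $\mathcal F$ consist of the vectors obtained from $P$ by $z$ substitutions~\eqref{eq:sub}. Shorter sequences are padded using $y=y'$ and $e=0$. This family does not depend on $H$, contains the output, and has at most $(2n^3N^{10})^z\le N^{27z}$ members. So~\eqref{eq:count} holds, and Lemma~\ref{lem:balance} follows with running time $\Ot(h^2k)$.

The proofs of Theorems~\ref{thm:ocorrect} and~\ref{thm:otime} now apply, with a rebuild of index $i$ costing $\Ot(4^ik+2^im/k)$. Since $2^i\le k$, the amortized cost is $\Ot(k^2+m/k)=\Ot(m^{2/3})$. The worst-case cost of a rebuild is $\Ot(k^3+m+nk)=\Ot(N^2)$, so the failure event is again negligible.
\end{proof}

Together with Theorems~\ref{thm:stn}, \ref{thm:correct} and~\ref{thm:reduction}, this proves Theorem~\ref{thm:main}(b).

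\section{Conclusions and Future Works}
Once the distances are known, the expected cost of a disjunct in an RDTP is at most $\sqrt m$ for integer data and $m^{2/3}$ for real data, up to the logarithmic factors of Theorem~\ref{thm:main}. The proofs apply unchanged to an STN with any $D$ disjunctions of two bounds. We leave open whether the oracle can be derandomized, and whether the exponent $1/2$ can be reached for real data in strongly polynomial time.

\begin{thebibliography}{99}\small
\bibitem{AV} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{APT} B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Inf. Process. Lett.} 8, 1979.
\bibitem{AHA} F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.
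\bibitem{BS} J. L. Bentley and J. B. Saxe. Decomposable searching problems I. \emph{J. Algorithms} 1, 1980.
\bibitem{Ber} D. P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.} 14, 1988.
\bibitem{CST} S. Cifuentes, F. J. Soulignac and P. Terlisky. Complexity of solving a system of difference constraints with variables restricted to a finite set. arXiv:2211.05259, 2022.
\bibitem{CR} C. Comin and R. Rizzi. On restricted disjunctive temporal problems: faster algorithms and tractability frontier. \emph{TIME 2018}, LIPIcs 120, 10:1--10:20. arXiv:1805.02183.
\bibitem{CLRS} T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. \emph{Introduction to Algorithms}, 3rd ed. MIT Press, 2009.
\bibitem{DMP} R. Dechter, I. Meiri and J. Pearl. Temporal constraint networks. \emph{Artif. Intell.} 49, 1991.
\bibitem{DGS} G. Demange, D. Gale and M. Sotomayor. Multi-item auctions. \emph{J. Polit. Econ.} 94, 1986.
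\bibitem{DH} N. R. Devanur and T. P. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. \emph{EC}, 2009.
\bibitem{EGM} D. Eppstein, M. T. Goodrich and N. Mamano. Reactive proximity data structures for graphs. arXiv:1803.04555, 2018.
\bibitem{HLLZ} I. M. Hair, G. Z. Li, J. Li and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.
\bibitem{HMRRV} J. Hsu, J. Morgenstern, R. Rogers, A. Roth and R. Vohra. Do prices coordinate markets? \emph{STOC}, 2016. arXiv:1511.00925.
\bibitem{IA} H. Imai and T. Asano. Efficient algorithms for geometric graph search problems. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{Kumar} T. K. S. Kumar. On the tractability of restricted disjunctive temporal problems. \emph{ICAPS}, 2005.
\bibitem{RR} G. Ramalingam and T. Reps. On the computational complexity of dynamic graph problems. \emph{Theoret. Comput. Sci.} 158, 1996.
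\bibitem{SSV} C. S. Sartori, P. Smet and G. Vanden Berghe. Models and algorithms for simple disjunctive temporal problems. arXiv:2302.02644, 2023.
\bibitem{Sharir} M. Sharir. A strong-connectivity algorithm and its applications in data flow analysis. \emph{Comput. Math. Appl.} 7, 1981.
\bibitem{SK} K. Stergiou and M. Koubarakis. Backtracking algorithms for disjunctions of temporal constraints. \emph{Artif. Intell.} 120, 2000.
\end{thebibliography}

\appendix
\section{Appendix: Omitted Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:normal}, and its real version]
Bellman--Ford gives a potential $f$ with $|f|\le nW$, integral for integer data, such that all weights $w'(x,y)=w(x,y)+f(x)-f(y)$ are nonnegative. Put $\theta'(y)=\theta(y)+f(y)+(n+1)W\ge0$. Then
\[
\delta'(x,y)+\theta'(y)=\delta(x,y)+\theta(y)+f(x)+(n+1)W.
\]
So the nearest sites are unchanged, and every finite such sum is less than $4nW$.

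Add a directed cycle through all vertices, with arcs of weight $4nW$, and replace infinite keys by $4nW$. If $\varphi_\theta(x)$ was finite, the nearest sites of $x$ remain the same. If it was infinite, any site is a valid answer. Delete loops, and keep only the lightest of any parallel arcs.

Finally, number the vertices $0,\dots,n-1$. For integer data, use the weights $n^2w'+n$ and the keys $n^2\theta'(y)+y$. On a simple path and its final site, the added terms sum to at most $n(n-1)+n-1<n^2$. So every new nearest site is also an old one, and its number is the minimum value modulo $n$.

For real data, use the weights $(w',1,0)$ and the keys $(\theta'(y),0,y)$ in $\mathbb G=\mathbb R\times\mathbb Z\times\mathbb Z$, ordered lexicographically. The weights are positive, and the third entry of the minimum value names a nearest site. This gives all properties of the lemma except integrality and the bound $U$.
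\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For every real $a$ we have $\mathbb E\,e^{a\xi}\le\exp(\mu(e^a-1))$. For $0<\gamma\le1$ we have $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. Markov's inequality, with $a=\gamma$ and with $a=-\gamma$, gives
\[
\Pr\big[\xi\ge(1+\gamma)\mu+\tau/\gamma\big]\le e^{-\tau},\qquad
\Pr\big[\xi\le\mu/(1+\gamma)-\tau/\gamma\big]\le e^{-\tau}.\qedhere
\]
\end{proof}

\end{document}
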